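# Majorization-equalization is an accelerated method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much speed can be gained from majorization-equalization (ME), the principle introduced by Févotte and Idier for nonnegative matrix factorization (NMF) with the $\beta$-divergence. An ME update crosses to the opposite side of a level set instead of stopping at the minimum. We first show that, as long as their auxiliary function is made tight at every iteration, no choice of points on or below its level sets improves on the worst-case rate $1/t$. We then show that equalizing alternately in two blocks of variables gives the optimal rate $1/t^2$. The result holds from every starting point, for any convex quadratic coupling and arbitrary separable convex terms, including constraints. The algorithm is monotone, has no extrapolation sequence, and its iterates converge. With a constant parameter, it extends the square-root speed-up of Young's theorem on successive overrelaxation (SOR) to nonsmooth convex problems, in a global and nonasymptotic form. Projected SOR is covered, whereas ordinary nonlinear SOR with the same parameter can cycle. We apply the results to regression with the $\beta$-divergence and extend the rate $1/t^2$ to nonquadratic couplings.

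**Keywords:** Nonnegative matrix factorization, $\beta$-divergence, majorization-equalization, successive overrelaxation, acceleration.

## 1 Introduction

Most algorithms for the factorization $V\approx WH$ of a nonnegative matrix update one factor at a time. Each update addresses regression problems of the form

$$
\min_{h\ge0}\ C(h)=\sum_{f=1}^F d_\beta\big(v_f\,\big|\,[Wh]_f\big), \tag{1}
$$

where $W\in\mathbb R_+^{F\times K}$ and $d_\beta$ is the $\beta$-divergence. The majorization-minimization (MM) algorithm builds an auxiliary function $G(\cdot|\tilde h)$ that touches $C$ from above at the current point $\tilde h$, and moves to its minimizer $h^{\rm MM}$. Févotte and Idier (2011) proposed to go on to the point $h^{\rm ME}$ where the auxiliary function regains its initial value. Their experiments use the mixture

$$
h^\theta=\theta\,h^{\rm ME}+(1-\theta)\,h^{\rm MM} \tag{2}
$$

with $\theta$ near one, and they suggest letting $\theta$ vary with the iteration. They observed faster convergence than MM and explained it by a local doubling of the step. ME has since been used in audio source separation (Mitsui et al., 2017), but we know of no global rate that separates it from MM.

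The same question arises for overrelaxation in general. For quadratic problems with a two-block structure, Young (1954) proved that SOR reduces the number of iterations to about its square root. For nonlinear and constrained problems, this gain is known asymptotically, once the iteration behaves linearly (Ortega and Rockoff, 1966; Cryer, 1971). Globally accelerated alternating methods instead add Nesterov's extrapolation (Chambolle and Pock, 2015). The heavy-ball method, which is the one-block counterpart of SOR, provably fails to accelerate on general smooth strongly convex functions (Goujaud et al., 2023).

We prove that the update (2), applied alternately to two blocks, is by itself a globally accelerated method. An auxiliary function has two such blocks, namely its two arguments. Setting $\tilde h=h$ is an exact minimization in the second block, and we show that this step is what limits the speed of ME. When it is replaced by an equalization, the rate improves from $1/t$ to $1/t^2$. For problem (1) we obtain this improvement with an auxiliary function whose Jensen weights are kept fixed.

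Section 2 sets the notation and defines the algorithm. Section 3 gives the lower bound for tight auxiliary functions. Section 4 contains the main theorems, and Section 5 applies them to problem (1). Section 6 treats variants, including nonquadratic couplings. Section 7 concludes.

## 2 Preliminaries

### 2.1 The $\beta$-divergence and its auxiliary function

For $v,y>0$ and $\beta\in\mathbb R$,

$$
d_\beta(v|y)=\int_v^y u^{\beta-2}(u-v)\,du .
$$

As a function of $y$, it is the sum of a convex part $\breve d$ and a concave remainder. The convex part is $vy^{\beta-1}/(1-\beta)$ for $\beta<1$, is $d_\beta$ itself for $1\le\beta\le2$, and is $y^\beta/\beta$ for $\beta>2$.

The auxiliary function $G(h|\tilde h)$ of Févotte and Idier bounds the convex part by Jensen's inequality and the remainder by its tangent. Put

$$
\tilde v=W\tilde h,\qquad \lambda_{fk}=w_{fk}\tilde h_k/\tilde v_f,\qquad \xi_{fk}=\tilde v_fh_k/\tilde h_k,
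$$

so that $\sum_k\lambda_{fk}=1$ and $\sum_k\lambda_{fk}\xi_{fk}=[Wh]_f$. We only need that $G(h|h)=C(h)$ and

$$
G(h|\tilde h)-C(h)\ \ge\ \sum_f\Big[\sum_k\lambda_{fk}\,\breve d(v_f|\xi_{fk})-\breve d\big(v_f|[Wh]_f\big)\Big], \tag{3}
$$

where every bracket is nonnegative.

### 2.2 Task

**Core optimization problem.** We consider the minimization over $\mathbb R^{m_1}\times\mathbb R^{m_2}$ of

$$
E(x,y)=q(x,y)+\Phi(x)+\Psi(y),\qquad q(x,y)=\tfrac12\|x\|^2+\tfrac12\|y\|^2-x^TBy . \tag{4}
$$

We assume that $\|B\|\le1$, which means that $q$ is convex, and that the minimum $E^\star$ is attained. The functions $\Phi$ and $\Psi$ are sums of closed proper convex functions of single coordinates. They may be nonsmooth and may take the value $+\infty$.

Any convex quadratic form whose two diagonal blocks are positive diagonal matrices is brought to the form $q$ by rescaling the coordinates. The updates below commute with this rescaling.

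**Updates.** Let $\varphi$ be a closed, strictly convex, coercive function of one variable, and let $a$ be a point of its domain. The *MM point* $m$ is the minimizer of $\varphi$. The set $\{\varphi\le\varphi(a)\}$ is an interval with $a$ as one endpoint, and the *ME point* $r$ is its other endpoint. When a constraint prevents equalization, $r$ lies on the boundary of the domain, as in the prolonged ME update of Févotte and Idier. The *$\theta$-step* and the *MM gain* are

$$
a^+=\theta r+(1-\theta)m,\qquad g=\varphi(a)-\varphi(m).
$$

For a separable function, the step is applied to each coordinate and the gains add up.

**Algorithm.** Start from $(z_{-1},z_0)=(x^0,y^0)$ with $E(x^0,y^0)<\infty$. Half-step $t=0,1,\dots$ keeps the block $z_t$ fixed and replaces $z_{t-1}$ by its $\theta_t$-step $z_{t+1}$. Thus $z_t$ is an $x$-block for odd $t$ and a $y$-block for even $t$. We call this algorithm *alternating equalization*.

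The state after $t$ half-steps consists of $z_{t-1}$ and $z_t$. We write $\delta_t$ for the value of $E-E^\star$ at this state, and $g_t$ for the MM gain of half-step $t$.

## 3 The cost of a tight auxiliary function

The ME equation defines a whole level set, and one may hope that some of its points are much better than the coordinatewise choice. In the worst case they are not, even for an algorithm that knows the solution.

**Theorem 1.** *For each $\beta\in\mathbb R$ there is $c>0$ with the following property. For every $t\ge1$ there is a $2\times2$ matrix $W$ with entries in $[\frac34,\frac54]$ such that, for $v=W(\frac34,\frac14)^T$ and $h^0=(\frac12,\frac12)^T$, every sequence of positive vectors satisfying*

$$
G(h^{i+1}|h^i)\le G(h^i|h^i)\quad\text{for all } i
$$

*has $C(h^t)-\min C\ge c/t$.*

*Proof.* Take $w_{11}=w_{22}=1+\varepsilon$ and $w_{12}=w_{21}=1-\varepsilon$. Then $v=(1+\varepsilon/2,1-\varepsilon/2)^T$ and $\min C=0$. The positive constants $\varepsilon_0\le\frac14,c_1,c_2,c_3$ below depend only on $\beta$, and $\varepsilon\le\varepsilon_0$.

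The hypothesis gives

$$
C(h^i)-C(h^{i+1})\ \ge\ G(h^{i+1}|h^i)-C(h^{i+1})\ \ge\ 0. \tag{5}
$$

Hence $C(h^i)\le C(h^0)\le c_1\varepsilon^2$. For $\varepsilon_0$ small enough, this forces both entries of $Wh^i$ into $[\frac12,2]$. Their mean $\tau_i=h_1^i+h_2^i$ lies in the same interval.

Put $p_i=h_1^i/\tau_i$, and call $i$ *central* if $|p_i-\frac12|\le\frac1{16}$. If $i$ is central, then $h_1^i-h_2^i\le\frac14$, so the two entries of $v-Wh^i$ differ by at least $\varepsilon/2$. Therefore $C(h^i)\ge c_2\varepsilon^2$.

For central $i$, consider the row $f=1$ of (3) with $\tilde h=h^i$ and $h=h^{i+1}$. Both weights $\lambda_{1k}$ are at least $\frac14$. The weighted mean of the $\xi_{1k}$ lies in $[\frac12,2]$, so $\xi_{1k}\le8$. Moreover,

$$
|\xi_{11}-\xi_{12}|=\frac{\tilde v_1\tau_{i+1}}{\tau_i}\,\frac{|p_{i+1}-p_i|}{p_i(1-p_i)}\ \ge\ |p_{i+1}-p_i| .
$$

The second derivative of $\breve d(v_1|\cdot)$ is bounded below by a positive constant on $[\frac14,8]$. This interval contains the first half of the segment from the mean to each $\xi_{1k}$. Taylor's formula at the mean, together with (3) and (5), gives

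$$
C(h^i)-C(h^{i+1})\ge c_3(p_{i+1}-p_i)^2 .
$$

If the first noncentral index $T$ satisfies $T\le t$, the Cauchy–Schwarz inequality yields

$$
\tfrac1{256}<T\sum_{i<T}(p_{i+1}-p_i)^2\le t\,c_1\varepsilon^2/c_3 .
$$

This is impossible for $\varepsilon^2=\min\{\varepsilon_0^2,\ c_3/(256c_1)\}/t$. For this choice $t$ is central, and the claim follows. ∎

Inequality (5) identifies the obstacle. Each time the auxiliary function is made tight, an amount of order the squared step is removed from the objective, and only the initial gap is available to pay for all the steps.

## 4 Alternating equalization

### 4.1 A three-point inequality for ME

**Lemma 1.** *Let $\varphi$ be closed, proper and separable, with $\varphi-\frac12\|\cdot\|^2$ convex. For $\theta\in[0,1]$, the $\theta$-step from $a$ satisfies*

$$
\varphi(a^+)\le\varphi(a)-(1-\theta)g, \tag{6}
$$

$$
\tfrac12\|a^+-u\|^2+\tfrac\theta2\|a-u\|^2\le(1+\theta)\big(\varphi(u)-\varphi(m)\big)+2\theta g\qquad\text{for all }u. \tag{7}
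$$

*Proof.* Both inequalities add over coordinates, so we work in dimension one. We may assume that $m=0$, $\varphi(0)=0$ and $r\le0\le a$. Then $\varphi(u)\ge u^2/2$, and hence $a^2,r^2\le2g$. Inequality (6) follows from convexity and $\varphi(r)\le g$.

We claim that

$$
\tfrac12(r-u)^2+\tfrac12(a-u)^2\le2\varphi(u)+2g . \tag{8}
$$

This is clear if $a=0$, since then $r=0$. Assume $a>0$.

*Case 1: $u\in[r,a]$.* The left side of (8) minus $u^2$ is affine in $u$. At $u=a$ it equals $\frac12(a-r)^2-a^2\le r^2\le2g$. At $u=r$ it is at most $a^2\le2g$ in the same way. Since $u^2\le2\varphi(u)$, we obtain (8).

*Case 2: $u\notin[r,a]$.* The function $\chi(u)=\varphi(u)-\frac12(u-a)(u-r)$ is convex, and $\chi(r)\le g=\chi(a)$. Thus $\chi(u)\ge g$ for $u>a$. The same holds for $u<r$, because either $\chi(r)=g$ or $\varphi=+\infty$ to the left of $r$. The left side of (8) is therefore

$$
(u-a)(u-r)+\tfrac12(a-r)^2\le 2\varphi(u)-2g+4g .
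$$

This proves (8). Finally, convexity gives $\frac12(a^+-u)^2\le\frac\theta2(r-u)^2+(1-\theta)\varphi(u)$. Adding $\frac\theta2(a-u)^2$ and using (8) gives (7). ∎

The error term $2\theta g$ in (7) does not depend on $u$ or on any smoothness of $\varphi$. We now turn the lemma into scalar recurrences.

Fix a minimizer $(x^\star,y^\star)$ and set

$$
\bar\Phi(x)=\Phi(x)-\Phi(x^\star)+\nabla_xq(x^\star,y^\star)^T(x-x^\star).
$$

Define $\bar\Psi$ likewise. Both functions are nonnegative by optimality, and

$$
E(x,y)-E^\star=q(x-x^\star,y-y^\star)+\bar\Phi(x)+\bar\Psi(y). \tag{9}
$$

For odd $t$, let $n_t=\frac12\|z_t-x^\star\|^2$ and $s_t=\bar\Phi(z_t)$. For even $t$, use $y^\star$ and $\bar\Psi$. Put $\Delta_t=n_t-n_{t-1}$.

**Lemma 2.** *For every $t\ge0$,*

$$
s_{t-1}+s_t\le\delta_t,\qquad (1-\theta_t)\,g_t\le\delta_t-\delta_{t+1}, \tag{10}
$$

$$
\Delta_{t+1}\le\theta_t\Delta_t-(1+\theta_t)(\delta_t-s_t)+(1+3\theta_t)\,g_t . \tag{11}
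$$

*Proof.* The first inequality follows from (9) and $q\ge0$. The second is (6).

For (11), suppose that half-step $t$ updates $x$, and let $\varphi=E(\cdot,z_t)-E^\star$. Then $\varphi(m)=\delta_t-g_t$, while $\varphi(x^\star)=n_t+s_t$ by (9). Taking $u=x^\star$ in (7) gives

$$
n_{t+1}+\theta_tn_{t-1}\le(1+\theta_t)(n_t+s_t-\delta_t+g_t)+2\theta_tg_t,
$$

which is (11). Updates of $y$ are symmetric. ∎

The next two theorems use the updates only through (6) and (7).

### 4.2 Iteration-dependent mixture

**Theorem 2.** *Apply alternating equalization to (4) with*

$$
\theta_0=\theta_1=0,\qquad \theta_t=\frac{t-2}{t+7}\quad(t\ge2). \tag{12}
$$

*Then $\delta_t$ is nonincreasing and, for every minimizer $(x^\star,y^\star)$,*

$$
\delta_t\le\frac{27\,\|y^0-y^\star\|^2}{(t+1)^2}\qquad(t\ge2).
$$

*Moreover, $\delta_t=o(1/t^2)$ and the iterates converge to a minimizer of $E$.*

*Proof.* *Initial steps.* When $\theta_t=0$, we have $\delta_{t+1}=\delta_t-g_t$, and (11) reads $n_{t+1}\le n_t+s_t-\delta_{t+1}$. Adding the cases $t=0,1$ and using $s_0+s_1\le\delta_1$ gives

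$$
n_2+\delta_2\le N:=\tfrac12\|y^0-y^\star\|^2 .
$$

This proves the bound for $t=2$. For the rest of the proof we lower all indices by two, so that $\theta_i=i/(i+9)$ and $n_0+\delta_0\le N$.

*Rate.* Multiplying (11) by $i+9$ gives

$$
(i+9)\Delta_{i+1}-i\Delta_i\le-(2i+9)(\delta_i-s_i)+(4i+9)g_i . \tag{13}
$$

We sum over $0\le i\le T$. The left side sums to $(T+9)n_{T+1}-(T+1)n_T-8n_0$.

Writing $2i+9=(i+4)+(i+5)$ and using (10), we get

$$
\begin{aligned}
\sum_{i=0}^T(2i+9)s_i&=4s_0+\sum_{i=1}^T(i+4)(s_{i-1}+s_i)+(T+5)s_T\\
&\le\sum_{i=0}^T(i+4)\delta_i+(T+5)\delta_{T+1}.
\end{aligned}
$$

Also $(4i+9)g_i\le\frac19(4i+9)(i+9)(\delta_i-\delta_{i+1})$ by (10). Summation by parts yields

$$
\sum_{i=0}^T(4i+9)g_i\le9\delta_0+\sum_{i=1}^T\frac{8i+41}9\,\delta_i-\frac{(4T+9)(T+9)}9\,\delta_{T+1}. \tag{14}
$$

With $S_T=\frac19\sum_{i=1}^T(i+4)\delta_i$, these estimates combine into

$$
(T+9)n_{T+1}-(T+1)n_T+\tfrac49(T^2+9T+9)\,\delta_{T+1}+S_T\le8n_0+4\delta_0\le8N .
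$$

We sum once more, over $0\le T<j$. The terms in $n$ add up to $(j+8)n_j+7\sum_{T=1}^{j-1}n_T-n_0\ge-N$. Since $\delta$ is nonincreasing,

$$
\tfrac4{27}\,j\,(j^2+12j+14)\,\delta_j+\sum_{T<j}S_T\le(8j+1)N . \tag{15}
$$

For $j\ge1$ we have $(1+\frac1{8j})(j+3)^2\le j^2+12j+14$. Hence $\delta_j\le54N/(j+3)^2$, which is the stated bound in the original indices.

*Convergence.* The sequence $S_T$ is nondecreasing, and its averages are bounded by (15). Thus $\sum_i i\delta_i<\infty$, and monotonicity gives $\delta_i=o(1/i^2)$. By (14), $\sum_i(4i+9)g_i<\infty$.

Since $s_i\le\delta_i$, inequality (13) implies

$$
(i+9)[\Delta_{i+1}]_+\le i[\Delta_i]_++(4i+9)g_i .
$$

Summing gives $8\sum_{i\ge1}[\Delta_i]_+\le\sum_i(4i+9)g_i<\infty$. So $n_i$ converges, whichever minimizer is used to define it. In particular, the states are bounded. Any cluster point is a minimizer, by lower semicontinuity of $E$. For this minimizer, $n_i$ tends to zero along a subsequence, and hence tends to zero. ∎

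### 4.3 Constant mixture

**Theorem 3.** *Suppose that $E(z)-E^\star\ge\frac\mu2\operatorname{dist}(z,\arg\min E)^2$ on the initial sublevel set, with $0<\mu\le1$. Use the constant parameter*

$$
\theta=\frac{1-\sigma}{1+\sigma},\qquad \sqrt\mu\le\sigma\le\min\{1,\sqrt{2\mu}\}.
$$

*Then $\delta_t\le\delta_0\exp(1-t\sqrt\mu/16)$ for all $t\ge0$.*

*Proof.* Fix $j$, and define $n_t$ and $s_t$ with the minimizer nearest to state $j$. Multiply (11) by $1+\sigma$. Using (10) and $(2-\sigma)(1+\sigma)\le\frac94$, we find

$$
(1+\sigma)\Delta_{t+1}-(1-\sigma)\Delta_t\le-2(\delta_t-s_t)+\frac9{4\sigma}(\delta_t-\delta_{t+1}).
$$

By (10), $2\sum_{t=j}^Ts_t\le\sum_{t=j}^T\delta_t+\delta_T$. Summing over $j\le t\le T$ therefore gives

$$
\sum_{t=j}^{T-1}\delta_t\le2\sigma n_j+|\Delta_j|+\frac9{4\sigma}\delta_j-(1+\sigma)\Delta_{T+1}.
$$

Since $n_T\ge0$ for all $T$, we have $\limsup_T\Delta_{T+1}\ge0$. The last term may thus be dropped in the limit.

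The growth assumption gives $n_{j-1}+n_j\le\delta_j/\mu$. Since $q(x,y)\ge\frac12(\|x\|-\|y\|)^2$, identity (9) gives $(\sqrt{n_j}-\sqrt{n_{j-1}})^2\le\delta_j$. Together they imply $|\Delta_j|\le\delta_j\sqrt{2/\mu}$. Consequently,

$$
\sum_{t\ge j}\delta_t\le\Big(\frac{2\sigma}\mu+\sqrt{\frac2\mu}+\frac9{4\sigma}\Big)\delta_j\le\Lambda\delta_j,\qquad\Lambda=\frac{5.84}{\sqrt\mu}.
$$

Let $k=\lfloor \mathrm e\Lambda\rfloor\le16/\sqrt\mu$. Monotonicity gives $\delta_{j+k}\le\Lambda\delta_j/(k+1)\le\delta_j/\mathrm e$. Since $j$ was arbitrary, the result follows. ∎

### 4.4 Consequences for overrelaxation

Let $\rho=\|B\|<1$. This is the spectral radius of the Jacobi iteration for $q$. Young's optimal relaxation parameter for the unconstrained quadratic problem is

$$
\omega=\frac2{1+\sqrt{1-\rho^2}} .
$$

**Corollary 1 (Global nonsmooth form of Young's theorem).** *For all separable convex terms $\Phi,\Psi$ and every feasible starting point, alternating equalization with $\theta=\omega-1$ satisfies*

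$$
\delta_t\le\delta_0\exp\big(1-t\sqrt{1-\rho}/16\big).
$$

*For quadratic programs with bound constraints, the same estimate holds for projected SOR in the two-block (red–black) ordering.*

*Proof.* By (9), the growth condition holds with $\mu=1-\rho$. Apply Theorem 3 with $\sigma=\sqrt{1-\rho^2}=\sqrt{\mu(2-\mu)}$.

For projected SOR, each scalar problem is $\varphi(u)=\frac12(u-b)^2$ on a closed interval $I$, and the update is the projection of $b+\theta(b-a)$ on $I$. If $b\notin I$, this update and the $\theta$-step both equal $m$. If $b\in I$, apply Lemma 1 without the constraint. The gain is unchanged, and projection does not increase the distance to $b$ or to any $u\in I$. So (6) and (7) hold in both cases. ∎

For example, consider an obstacle problem with the five-point Laplacian on an $n\times n$ grid. Here $\rho=\cos(\pi/(n+1))$. Projected SOR reduces the gap by a factor $\varepsilon\le\frac12$ in $O(n\log(1/\varepsilon))$ sweeps, for every obstacle and every starting point. This count includes the time needed to find the contact set.

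**Equalization cannot be replaced by ordinary overrelaxation.** Classical nonlinear SOR uses $a^+=m+\theta(m-a)$. Take scalar blocks, $0<\sigma\le\frac1{10}$, $B=\rho=\sqrt{1-\sigma^2}$, and Young's parameter $\theta=(1-\sigma)/(1+\sigma)$. Let $J$ be the odd piecewise linear function with

$$
J(1)=\tfrac12+\tfrac52\sigma,\qquad J(2)=1-2\sigma,\qquad J(3)=\tfrac32+\tfrac12\sigma,
$$

and slope $\frac12$ beyond $3$. Its slopes lie in $[\frac1{20},\frac34]$, so $\Phi'(u)=\Psi'(u)=\rho J^{-1}(u)-u$ defines smooth convex terms. The block minimizer is $J(z_t)$, and nonlinear SOR reads

$$
\tfrac{1+\sigma}2z_{t+1}+\tfrac{1-\sigma}2z_{t-1}=J(z_t).
$$

This recurrence has the periodic solution $1,3,2,-1,-3,-2,\dots$

**The orders are optimal.** Take scalar blocks, $\Phi=\Psi=0$, and $B=1-\mu$ with $\mu=1/(16t^2)$. Then

$$
E=\tfrac{1-\mu}2(x-y)^2+\tfrac\mu2(x^2+y^2).
$$

Start at $(1,1)$, where $E=\mu$. Any monotone alternating algorithm keeps $|x-y|\le2\sqrt\mu$. After $t$ half-steps both coordinates are still at least $\frac12$, so $\delta_t\ge\delta_0/4=1/(64t^2)$. No such algorithm improves the orders in Theorems 2 and 3.

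**Connections with other works.** For $\theta=0$, inequality (7) is the usual three-point property (Csiszár and Tusnády, 1984). Second differences of the squared distance are a standard tool for inertial methods (Alvarez and Attouch, 2001), and our argument for convergence of the iterates follows Chambolle and Dossal (2015). Reflections along level sets appear in lattice simulation (Creutz, 1987). Combining energy conservation with occasional dissipation is the principle of Hamiltonian descent (Fu and Wibisono, 2025).

Among optimization algorithms, the closest are the Itoh–Abe discrete gradient methods, for which Ehrhardt et al. (2018) prove unaccelerated rates, and the overrelaxed Sinkhorn algorithm. For the latter, Thibault et al. (2021) limit the step by a descent condition. They and Lehmann et al. (2022) obtain global convergence and local acceleration. To our knowledge, a global accelerated bound for ME, projected SOR or nonlinear SOR is new. The orders themselves match those of Nesterov-type methods for (4) (Chambolle and Pock, 2015).

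## 5 An accelerated ME algorithm for the $\beta$-divergence

### 5.1 Auxiliary function

Let $\beta\in[1,2]$, and assume that $W$ has no zero column. We treat the penalized criterion

$$
C_P(h)=C(h)+\sum_kL_k(h_k),
$$

where each $L_k$ is closed, proper and convex, with domain in $\mathbb R_+$. For $\beta<2$ we assume that $[Wh]_f\ge\ell_f>0$ at all feasible points. This holds under a positive floor on $h$, or in the presence of a known positive background.

The second derivative of $d_\beta(v_f|\cdot)$ is nonincreasing. For $\beta<2$, choose a positive $c_f\ge d_\beta''(v_f|\ell_f)$. Let $d_f$ equal $d_\beta(v_f|\cdot)$ on $[\ell_f,\infty)$, continued to the left by its tangent. For $\beta=2$, take $d_f(u)=\frac12(u-v_f)^2$ and $c_f=1$.

In both cases $d_f$ is convex with $c_f$-Lipschitz derivative. It is therefore a Moreau envelope, which is the half-quadratic representation of Geman and Yang (1995):

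$$
d_f(u)=\min_\eta\ \frac{c_f}2(u-\eta)^2+\psi_f(\eta).
$$

Here $\psi_f$ is closed and convex. The minimum is reached at $\eta_f(u)=u-d_f'(u)/c_f$, where $\psi_f$ equals $d_f(u)-d_f'(u)^2/(2c_f)$.

Fix a positive vector $\bar h$, and set

$$
Q=W^T\operatorname{diag}(c)\,W,\qquad A=\operatorname{diag}\big([Q\bar h]_k/\bar h_k\big),\qquad P=A-Q .
$$

Jensen's inequality gives $[Wh]_f^2\le[W\bar h]_f\sum_kw_{fk}h_k^2/\bar h_k$, so $P\succeq0$ (De Pierro, 1995). With $\|u\|_P^2=u^TPu$, define

$$
\mathcal G(h|\tilde h,\eta)=\sum_f\Big[\frac{c_f}2\big([Wh]_f-\eta_f\big)^2+\psi_f(\eta_f)\Big]+\frac12\|h-\tilde h\|_P^2+\sum_kL_k(h_k).
$$

This function is separable in $h$ and majorizes $C_P$. It is tight when $\tilde h=h$ and $\eta_f=\eta_f([Wh]_f)$. For $\beta=2$ and no penalty, it is the auxiliary function of Section 2.1 with its Jensen weights held at $\bar h$.

### 5.2 Implementation and complexity

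Start from a feasible $h^0$ with tight auxiliary variables. One iteration consists of the following two half-steps, with parameters taken successively from (12).

1. Compute $b=\tilde h-A^{-1}W^T\operatorname{diag}(c)(W\tilde h-\eta)$. Apply a $\theta$-step to each $h_k$ for the function $\frac12A_{kk}(\cdot-b_k)^2+L_k$.
2. Set $\tilde h\leftarrow(1+\theta)h-\theta\tilde h$. Apply a $\theta$-step to each $\eta_f$ for the function $\frac12c_f([Wh]_f-\cdot)^2+\psi_f$.

Under nonnegativity constraints alone, the first half-step is $h\leftarrow\theta[2b-h]_++(1-\theta)[b]_+$. For $\beta=2$, the vector $\eta$ stays equal to $v$. Since $W\tilde h$ is updated by a linear combination, an iteration costs one product by $W$, one by $W^T$, and at most $F+K$ scalar $\theta$-steps.

**Theorem 4.** *Suppose that $C_P$ has a minimizer $h^\star$. Then $\mathcal G$ is nonincreasing, the iterates $h^i$ converge to a minimizer of $C_P$, and*

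$$
C_P(h^i)-C_P(h^\star)\le\frac{27\,\|h^0-h^\star\|_A^2}{(2i+1)^2}\qquad(i\ge1).
$$

*Proof.* In the variables $x=A^{1/2}h$ and $y=(P^{1/2}\tilde h,\ \operatorname{diag}(c)^{1/2}\eta)$, the function $\mathcal G$ has the form (4). Its quadratic part is a sum of squares, hence convex. The algorithm is alternating equalization in these variables, and $\min_y\mathcal G=C_P$.

Let $y^\star$ be tight at $h^\star$. Each map $\eta_f(\cdot)$ is $1$-Lipschitz, so

$$
\|y^0-y^\star\|^2\le\|h^0-h^\star\|_P^2+\|h^0-h^\star\|_Q^2=\|h^0-h^\star\|_A^2 .
$$

Apply Theorem 2 with $t=2i$, and use $C_P\le\mathcal G$. ∎

On the instances of Theorem 1, impose $h\ge\frac18$ and take $\bar h=(1,1)^T$. The solution is unchanged, and $\|h^0-h^\star\|_A$ is bounded uniformly over these instances. The algorithm thus has error $O(1/t^2)$ where every method covered by Theorem 1 has error $\Omega(1/t)$. The monotone quantity is now the upper bound $\mathcal G$, and $C_P$ itself need not decrease at every iteration.

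## 6 Variants

### 6.1 Nonquadratic coupling

Let $E(x,y)$ now be any convex $C^3$ function that is separable in each block when the other is fixed. Assume that $|\partial_j^3E|\le M\partial_j^2E$ for every coordinate $j$, and that the initial sublevel set $\mathcal S$ is bounded. Fix a minimizer $z^\star$ and put

$$
R=\max_{z\in\mathcal S}\|z-z^\star\|_\infty,\qquad D^2=\max_{z\in\mathcal S}\sum_j\partial_j^2E(z)\,(z_j-z_j^\star)^2 .
$$

**Lemma 3.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex, coercive and $C^3$, with minimum $\varphi(0)=0$ and $|\varphi'''|\le M\varphi''$. Put $\nu=\varphi''(0)$. Then*

$$
u\varphi'(u)\le2(1+M|u|)\varphi(u),\qquad|\varphi'(u)|\le\sqrt{2\nu\varphi(u)}+2M\varphi(u), \tag{16}
$$

*and every $\theta$-step satisfies $|\varphi'(a^+)+\theta\varphi'(a)|\le4Mg$.*

*Proof.* Grönwall's lemma and coercivity give $\varphi''>0$. Two integrations give

$$
|\varphi''(u)-\nu|\le M|\varphi'(u)|,\qquad|\varphi'(u)-\nu u|\le M\varphi(u). \tag{17}
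$$

By symmetry, it suffices to prove (16) for $u>0$. Integrating once more and using $\int_0^u\varphi\le u\varphi(u)/2$ gives $\nu u^2\le(2+Mu)\varphi(u)$. With (17), this proves the first bound. The second follows from

$$
\tfrac12\varphi'(u)^2=\int_0^u\varphi''\varphi'\le\big(\nu+M\varphi'(u)\big)\varphi(u).
$$

Next, let $p_+(l)$ and $p_-(l)$ be the values of $|\varphi'|$ at the two points where $\varphi=l$. We have $p_\pm'=\varphi''/p_\pm$, so $|p_\pm'-\nu/p_\pm|\le M$ by (17). The difference $w=p_+-p_-$ satisfies

$$
w(0)=0,\qquad \Big|w'+\frac{\nu}{p_+p_-}\,w\Big|\le2M .
$$

Hence $|w|'\le2M$ almost everywhere, and $|\varphi'(r)+\varphi'(a)|=|w(g)|\le2Mg$. Finally, (17) gives $|\varphi'(\theta r)-\theta\varphi'(r)|\le2Mg$. These two bounds prove the last claim. ∎

**Theorem 5.** *Let $\kappa\ge1+MR$. Run alternating equalization in stages of $T_j=2^j\lceil480\kappa\rceil$ half-steps, $j\ge0$, with $\theta=1-480\kappa/T_j$ in stage $j$. Then, for an absolute constant $c$,*

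$$
\delta_t\le c\,\frac{\kappa D^2+\kappa^2\delta_0}{t^2}\qquad(t\ge1).
$$

*Proof.* Consider one stage of length $T$, indexed from zero, and put $\gamma=1-\theta$. Inequality (6) requires only convexity, so all states lie in $\mathcal S$. Moreover, $g_t\le\delta_0$ and $\sum_{t<T}g_t\le\delta_0/\gamma$.

At state $t$, split $\nabla E(z)^T(z-z^\star)=U_t+V_t$. The term $U_t$ collects the coordinates of the block about to be updated, and $V_t$ those of the other block. Convexity gives $\delta_t\le U_t+V_t$.

Let $\varphi_k$ be the scalar functions of half-step $t$. Then

$$
\begin{aligned}
V_{t+1}+\theta U_t={}&\sum_k\big(\varphi_k'(a_k^+)+\theta\varphi_k'(a_k)\big)(m_k-z_k^\star)\\
&+\sum_k\big[\varphi_k'(a_k^+)(a_k^+-m_k)+\theta\varphi_k'(a_k)(a_k-m_k)\big].
\end{aligned}
$$

The MM state also lies in $\mathcal S$. Thus $|m_k-z_k^\star|\le R$, and $a_k,a_k^+$ are within $2R$ of $m_k$. Lemma 3 gives

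$$
V_{t+1}+\theta U_t\le(4+12MR)g_t\le12\kappa g_t .
$$

Splitting $U_t$ at $m$ in the same way, and using (16) and the Cauchy–Schwarz inequality, gives

$$
|U_t|\le D\sqrt{2g_t}+6\kappa g_t .
$$

We now sum the inequality $\delta_{t+1}\le U_{t+1}-\theta U_t+12\kappa g_t$ over the stage:

$$
\begin{aligned}
T\delta_T&\le|U_0|+|U_T|+\gamma\sum_{t<T}|U_t|+12\kappa\sum_{t<T}g_t\\
&\le D\sqrt{2\delta_0}\,\big(2+\sqrt{\gamma T}\big)+30\kappa\delta_0/\gamma .
\end{aligned}
$$

Since $\gamma T=480\kappa$,

$$
\delta_T\le\frac{\delta_0}{16}+\frac{24D\sqrt{2\kappa\delta_0}}T\le\frac{\delta_0}8+\frac{4608\,\kappa D^2}{T^2}.
$$

Return to the global indices, and let $u_j$ be $T_j^2$ times the gap after stage $j$. Then $u_j\le u_{j-1}/2+4608\kappa D^2$, so $u_j\le T_0^2\delta_0+9216\kappa D^2$. If $j$ is the last stage completed at time $t$, then $t<4T_j$, and monotonicity gives the result. For $t<T_0$, it follows from $\delta_t\le\delta_0$. ∎

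**Rank-one $\beta$-NMF with missing data.** Let $\beta\in[0,1]$. Suppose that the observed entries $v_{fn}$, $(f,n)\in\Omega$, are positive and connect all rows and columns. Fix $w_1=1$, and set $x_f=\log w_f$ and $y_n=\log h_n$. The criterion becomes

$$
E(x,y)=\sum_{(f,n)\in\Omega}d_\beta\big(v_{fn}\,|\,\mathrm e^{x_f+y_n}\big).
$$

The function $\varphi(u)=d_\beta(v|\mathrm e^u)$ is coercive, with $\varphi''(u)=\beta \mathrm e^{\beta u}+(1-\beta)v\,\mathrm e^{(\beta-1)u}$. Hence Theorem 5 applies with $M=1$.

By (16) and (17), $\varphi''\le2v^\beta+\frac52\varphi$. Writing $E_0$ for the initial value of $E$, we get $D^2\le R^2(4\sum_\Omega v_{fn}^\beta+5E_0)$. With $\kappa=1+R$, the joint estimation of both factors therefore satisfies

$$
\delta_t=O\Big((1+R)^3\Big(\sum_\Omega v_{fn}^\beta+E_0\Big)\Big/t^2\Big).
$$

This includes the Itakura–Saito divergence. For $\beta=1$, the MM and ME points are those of Févotte and Idier, mixed geometrically, and the MM update is a Sinkhorn scaling step.

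### 6.2 Other penalties

**Smoothness penalties.** Add $\frac\lambda2\sum_{k\sim l}(h_k-h_l)^2$ to (1), where $\lambda>0$ and $\sim$ is the adjacency of a chain, a grid or another connected bipartite graph. The MM subproblem is then no longer separable. However, $G(\cdot|\tilde h)$ is separable and convex for every $\beta\in\mathbb R$. The subproblem thus has the form (4), with the two color classes as blocks, and Theorems 2 and 3 apply to it. No lower bound on $h$ is needed here.

**Nonseparable terms.** Theorems 2 and 3 hold for arbitrary closed proper convex $\Phi$ and $\Psi$ if the ME point is replaced by

$$
r=\arg\min_u\ \varphi(u)+(a-m)^Tu,
$$

at the cost of a second block minimization. To see this, assume $m=0$ and $\varphi(0)=0$. Strong convexity gives

$$
\varphi(u)+a^Tu\ge\varphi(r)+a^Tr+\tfrac12\|u-r\|^2 .
$$

Taking $u=0$ shows that $\varphi(r)\le\frac12\|a\|^2\le g$. Also $\varphi(r)+a^Tr\ge-\frac12\|a\|^2$, so

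$$
\tfrac12\|u-r\|^2+\tfrac12\|u-a\|^2\le\varphi(u)+\tfrac12\|u\|^2+\|a\|^2\le2\varphi(u)+2g .
$$

This is (8), and (6) and (7) follow as before.

## 7 Conclusions

We have determined when equalization changes the order of convergence.

- If the auxiliary function of Févotte and Idier is made tight at every iteration, the worst-case error is at least of order $1/t$, for every $\beta$ and every choice of descent steps.
- Alternating their ME mixture between two blocks attains the optimal order $1/t^2$ for problem (4), with convergent iterates. The rate extends to smooth nonquadratic couplings.
- Young's relaxation parameter retains its square-root speed-up globally under arbitrary separable convex terms, provided overrelaxation is performed by equalization.

Two questions remain open. The first is whether the auxiliary function with moving Jensen weights can be accelerated by equalizing in both arguments. Theorem 4 keeps these weights fixed, and for $\beta<2$ its constant depends on a lower bound for $Wh$. The second concerns the joint problem in $W$ and $H$ for $K\ge2$, where our results apply only to the convex subproblems. We have not optimized the constants or run numerical experiments.
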